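\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\RR{\mathbb{R}}
\def\N{\mathcal{N}}
\def\cov{\textnormal{cov}}
\def\op{\textnormal{op}}
\def\HS{\textnormal{HS}}
\def\nm{n_{[m]}}
\def\nmq{n_{[m]q}}
\def\emq{e_{[m]q}}
\def\summ{\sum_{m=1}^{M}}
\def\hR{\widehat{\bar{\boldsymbol R}}}
\def\bR{\bar{\boldsymbol R}}

\begin{document}

\title{\bf Dimension-free Gaussian coupling and strong approximation in randomized block experiments with multiple treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomization-based inference in block experiments rests on a joint central limit theorem for the blocked sample means, which Liu, Ren and Yang proved for fixed numbers of treatments and outcomes. We strengthen that theorem to a finite-sample coupling. In every randomized block experiment, the vector of estimation errors can be constructed together with a normal vector of the same covariance so that their difference is sub-exponential in every direction. The scale is an absolute constant times the largest contribution of a single unit. There is no logarithmic factor and no further dependence on the dimension, the blocks or the covariance matrix, which may be singular. Both the scale and the exponential form of the tail are optimal. The result holds for all vector-valued blocked permutation statistics and, as a special case, for sums of bounded independent vectors. It gives a simultaneous approximation of all effects in $2^K$ factorial experiments with growing $K$. It also gives strong approximations, with error of order $n^{-1/2}(\log n)^{s+1}$, of processes indexed by $s$ thresholds. These include interim estimators under any order of enrollment and the empirical distribution function of an i.i.d.\ sample in $\RR^s$.
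\end{abstract}

\section{Introduction}

Blocking and factorial treatment structures go back to Fisher (1935) and Yates (1937), and the two are often used together. In the randomization-based analysis of such experiments the potential outcomes are fixed, and normal approximations have to come from the assignment alone. Building on Hoeffding (1951), H\'ajek (1961), Bickel and Freedman (1984) and Li and Ding (2017), Liu, Ren and Yang (2021, Theorem~2) proved a joint central limit theorem (CLT) for blocked sample means that allows any number of blocks of any sizes. In their theorem the numbers of treatments and outcomes are fixed, the propensity scores stay away from zero, and no rate is given.

Later work has weakened the conditions and supplied rates. Tuvaandorj (2024) obtained a Lindeberg-type CLT for stratified permutations. Shi and Ding (2022) derived Berry--Esseen bounds for completely randomized experiments with many arms. Tian, Yang and Ding (2025) extended the bounds of Bolthausen (1984) and Goldstein (2007) to arbitrary strata and discussed multivariate versions. Fang and Koike (2023) bounded the $p$-Wasserstein distance for a scalar statistic of one permutation. An analyst who follows many effects, over many subgroups or over time, needs something more: one normal vector that is close to the estimator in all of these directions at once.

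Such couplings have been studied mainly for sums of $n$ independent vectors in $\RR^d$ of length at most $\delta$. For $d=1$, the error can be made sub-exponential at scale $\delta$ (Rio, 2009). For general $d$, Zaitsev (1987) proved exponential bounds of Prokhorov type with constants polynomial in $d$. For i.i.d.\ vectors with arbitrary covariance, Zhai (2018) bounded the quadratic Wasserstein distance by $C\delta\sqrt d\log n$, and Eldan, Mikulincer and Zhai (2020) reduced $\log n$ to $\sqrt{\log n}$. The bound of Bonis (2020) has no logarithm when the covariance is a multiple of the identity; see Fang, Su, Wang and Wang (2026) for recent sharp bounds under fourth moments. These multivariate bounds concern the Euclidean length of the error, which in the worst case grows with the dimension.

The first contribution of this paper is a coupling whose error is sub-exponential at scale $\delta$ \emph{in each direction}, with an absolute constant. It holds for every covariance matrix and every blocked permutation statistic. Thus the one-dimensional rate for independent sums survives the passage to any dimension and to block randomization. The CLT of Liu, Ren and Yang (2021) is an immediate consequence, and so is a Wasserstein bound of the optimal order $\delta\sqrt d$. To our knowledge, the directional bound for arbitrary covariance is new even for independent summands.

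Strong approximation concerns couplings of whole processes. For the empirical distribution function of a uniform sample in $[0,1]^s$, the error is $O(n^{-1/2}\log n)$ when $s=1$ (Koml\'os, Major and Tusn\'ady, 1975) and $O(n^{-1/2}\log^2n)$ when $s=2$ (Tusn\'ady, 1977). For $s\ge3$, the rates known to us lose a power of $n$ (Massart, 1989; Rio, 1994; Cattaneo and Yu, 2025). For random permutations, Barbour and Janson (2009) proved a functional CLT with rates for smooth functionals. Chatterjee (2012) and Bhattacharjee and Goldstein (2016) obtained strong embeddings for randomly ordered lists of numbers from a fixed finite set.

The second contribution is a strong approximation with error $O\{n^{-1/2}(\log n)^{s+1}\}$ for every $s$. It holds for any block design and any bounded potential outcomes, and also for i.i.d.\ samples from any distribution. It follows by applying the coupling to an auxiliary vector of very high dimension, whose covariance has eigenvalues on many scales. This is why we need a bound that is free of both the dimension and the covariance.

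Section~2 sets up the framework. Section~3 states the coupling and applies it to factorial effects. Section~4 treats processes, and Section~5 discusses what remains open. All proofs are in the Supplementary Material that follows the main text.

\section{Framework and notation}

\subsection{Potential outcomes and blocked sample means}

We use the setting of Liu, Ren and Yang (2021). The $n$ units are divided into $M$ blocks, and block $[m]$ has $\nm$ units. Independently across blocks, the units of $[m]$ are split uniformly at random into $Q$ treatment groups of prescribed sizes $\nmq\ge1$. Write $Z_i$ for the treatment of unit $i$ and $\emq=\nmq/\nm$ for the propensity score. The potential outcomes $R_i(q)\in\RR^L$ are nonrandom, with block means $\bar R_{[m]}(q)$ and overall means $\bar R(q)$. The blocked sample mean is
\[
\widehat{\bar R}(q)=\frac1n\summ\sum_{i\in[m]}\frac{I(Z_i=q)}{\emq}R_i(q).
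\]
Stacking over $q$ gives vectors $\hR$ and $\bR$ in $\RR^{LQ}$. The largest contribution of one unit to $\sqrt n(\hR-\bR)$ is
\begin{equation}\label{eq:deltan}
\delta_n=\max_{m}\max_{i\in[m]}\max_q\frac{|R_i(q)-\bar R_{[m]}(q)|}{\sqrt n\,\emq},
\end{equation}
where $|\cdot|$ is the Euclidean norm.

\subsection{Blocked permutation statistics}\label{sec:perm}

Let $\sigma$ be uniformly distributed over the permutations of $\{1,\dots,n\}$ that map each block to itself. Given vectors $a_{ij}\in\RR^d$, for $i$ and $j$ in a common block, define
\begin{equation}\label{eq:W}
W=\sum_{i=1}^n a_{i\sigma(i)}-\summ\frac1{\nm}\sum_{i,j\in[m]}a_{ij},\qquad \Sigma=\cov(W).
\end{equation}
Then $EW=0$. We call $i$ a row and $j$ a column.

To represent the experiment in this way, give each column $j$ a label $q(j)$, using label $q$ exactly $\nmq$ times in block $m$, and set $Z_i=q(\sigma(i))$. For $q=q(j)$, let $a_{ij}\in\RR^{LQ}$ have $q$th segment $\{R_i(q)-\bar R_{[m]}(q)\}/(\sqrt n\,\emq)$ and all other segments zero. Then $W=\sqrt n(\hR-\bR)$ and $\max|a_{ij}|=\delta_n$.

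\subsection{Notation}

For a random vector $X$, put $\|X\|_p=(E|X|^p)^{1/p}$. The operator and Hilbert--Schmidt norms of a matrix are $\|\cdot\|_\op$ and $\|\cdot\|_\HS$, and matrix inequalities refer to the positive semidefinite order. The letters $C$ and $c$ stand for positive absolute constants that may change between occurrences, and $C_s$ may depend on $s$. A coupling is a construction of random objects with given laws on one probability space.

\section{Joint normal approximation}

\subsection{Finite population vector coupling}

We begin with the general statistic \eqref{eq:W}. The following theorem is the main result.

\begin{theorem}\label{thm:main}
Suppose that $|a_{ij}|\le\delta$ for all $i,j$, where $\delta>0$. There is a coupling of $\sigma$ with $G\sim\N(0,\Sigma)$ such that, for every unit vector $u\in\RR^d$ and every $p\ge2$,
\begin{equation}\label{eq:main}
\|u^\T(W-G)\|_p\le Cp\,\delta .
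\end{equation}
Equivalently, with another absolute constant $C$,
\begin{equation}\label{eq:exp}
\sup_{|u|=1}E\exp\Big\{\frac{|u^\T(W-G)|}{C\delta}\Big\}\le2 .
\end{equation}
\end{theorem}

The same coupling serves for all $u$ and all $p$. Nothing is assumed about $d$, $M$, the block sizes or $\Sigma$. For experiments, Theorem~\ref{thm:main} takes the following form.

\begin{theorem}\label{thm:exp}
In any randomized block experiment, let $\Sigma_n=n\,\cov(\hR)$ have eigenvalues $\mu_1,\dots,\mu_{LQ}$. There is a coupling under which
\[
\sqrt n(\hR-\bR)=G_n+\Delta_n,\qquad G_n\sim\N(0,\Sigma_n),
\]
and the remainder has the following properties.
\begin{itemize}
\item[(a)] For any unit vectors $u_1,\dots,u_k$ and any $x\ge0$,
\[
P\Big\{\max_{j\le k}|u_j^\T\Delta_n|>C\delta_n(\log k+x)\Big\}\le2e^{-x}.
\]
\item[(b)] $E|\Delta_n|^2\le C\sum_{j}\min(\mu_j,\delta_n^2)\le CLQ\,\delta_n^2$.
\end{itemize}
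\end{theorem}

For fixed $L$ and $Q$, Conditions 1 and 2(b) of Liu, Ren and Yang (2021) bound the propensity scores away from zero and require $\max|R_i(q)-\bar R_{[m]}(q)|^2/n\to0$. They therefore give $\delta_n\to0$. If $\Sigma_n$ converges, part (b) and Slutsky's theorem yield their Theorem~2. Their Condition 2(a), on second moments within blocks, is not used. Theorem~\ref{thm:exp} also lets $L$ and $Q$ grow and the propensity scores vanish, and it needs no limit for $\Sigma_n$. With bounded outcome vectors and propensity scores bounded below, each unit contrast of $\hR$ is a normal variable plus an error of order $1/n$.

These bounds cannot be improved in general, even for matched pairs.

\begin{prop}\label{prop:sharp}
For all integers $L\ge1$ and $r\ge2$, there is an experiment with $Q=2$ and $Lr$ blocks of size two in which every coupling satisfies
\[
E|\Delta_n|^2\ge cLQ\,\delta_n^2,\qquad \sup_{|u|=1}\|u^\T\Delta_n\|_r\ge cr\,\delta_n .
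\]
\end{prop}

The second inequality shows that the linear growth in $p$ in \eqref{eq:main} is optimal. In particular, the error cannot be made sub-Gaussian at scale $\delta$. When a few entries are very large, their maximum can be replaced by a moment.

\begin{corollary}\label{cor:mom}
Fix $p\ge2$ and put $\delta=(\summ\nm^{-1}\sum_{i,j\in[m]}|a_{ij}|^p)^{1/p}$. There is a coupling of $\sigma$ with $G\sim\N(0,\Sigma)$ such that, for any unit vectors $u_1,\dots,u_k$,
\[
\Big\|\max_{j\le k}|u_j^\T(W-G)|\Big\|_p\le C(p+\log k)\,\delta .
\]
\end{corollary}

\begin{remark}
The proof of Theorem~\ref{thm:main} draws on several known ideas. The normal vector is the driving noise of a time-reversed Ornstein--Uhlenbeck process, as in F\"ollmer (1985); Eldan, Mikulincer and Zhai (2020) used related constructions for the CLT. Controlling transport along this process by a Stein kernel is due to Ledoux, Nourdin and Peccati (2015). Bonis (2020) and Fang and Koike (2023) did so with exchangeable pairs, and the pair obtained from a random transposition is classical in Stein's method. We add three ingredients. The diffusion matrix is the cube root of $\Sigma+I$, which balances two error terms over the whole spectrum. The Stein kernel has bounded weights, resembling the acceptance rule of Barker (1965), so that one coupling works for all $p$. Finally, the forward--backward martingale decomposition of Lyons and Zheng (1988) makes the errors from different scales add in squares, which avoids a logarithm.
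\end{remark}

\subsection{Joint normal approximation of the factorial effects}

In a $2^K$ factorial experiment, $Q=2^K$ and the outcome $R_i(q)=Y_i(q)$ is a scalar. The $f$th effect is $\tau_f=2^{-(K-1)}\boldsymbol g_f^\T\bR$, where $\boldsymbol g_f\in\{-1,+1\}^Q$ is its generating vector, $f=1,\dots,Q-1$. The unadjusted estimator $\widehat{\boldsymbol\tau}$ of the vector $\boldsymbol\tau$ of effects replaces $\bR$ by $\hR$.

\begin{corollary}\label{cor:fact}
Suppose that $|Y_i(q)-\bar Y_{[m]}(q)|\le b\,Q\,\emq$ for all $m$, $i\in[m]$ and $q$. There is a coupling with $G\sim\N\{0,n\,\cov(\widehat{\boldsymbol\tau})\}$ such that, for all $x\ge0$,
\[
P\Big\{\max_{f}\big|\sqrt n(\widehat\tau_f-\tau_f)-G_f\big|>Cb\,(2^K/n)^{1/2}(K+x)\Big\}\le2e^{-x}.
\]
\end{corollary}

For bounded outcomes and propensity scores of order $1/Q$, the quantity $b$ is bounded. All $2^K-1$ estimated effects are then uniformly within $o_P(n^{-1/2})$ of a normal vector whenever $K^22^K=o(n)$. This covers designs in which each treatment combination appears only once per block.

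\section{Strong approximation}

\subsection{Randomized block experiments}

Give each unit a nonrandom scalar outcome $Y_i(q)$ and a nonrandom index $x_i(q)\in\RR^s$ under each treatment. With inequalities between vectors read coordinatewise, define
\[
\mathbb S_q(z)=\frac1{\sqrt n}\summ\sum_{i\in[m]}\Big\{\frac{I(Z_i=q)}{\emq}-1\Big\}Y_i(q)\,I\{x_i(q)\le z\},\qquad z\in\RR^s .
\]
This is the scaled error of the blocked sample mean of $Y_i(q)I\{x_i(q)\le z\}$. If $x_i$ is the enrollment time, it describes the inverse-propensity-weighted totals at all interim times. If $x_i$ is a vector of covariates, it describes all subgroups defined by thresholds. If $Y_i(q)=1$ and $x_i(q)$ is itself a potential outcome, it is the error of the estimated joint distribution function.

\begin{theorem}\label{thm:strong}
Suppose that $|Y_i(q)|\le b\,\emq$ for all $m$, $i\in[m]$ and $q$, and let $\ell=1+\lceil\log_2n\rceil$. There is a coupling with a centered Gaussian process $\{\mathbb G_q(z)\}$, having the same covariance as $\{\mathbb S_q(z)\}$ jointly in $q$ and $z$, such that for all $x\ge0$,
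\[
P\Big[\max_q\sup_{z\in\RR^s}|\mathbb S_q(z)-\mathbb G_q(z)|>\frac{Cb\,\ell^s}{\sqrt n}\big\{s\log(n+1)+\log Q+x\big\}\Big]\le2e^{-x}.
\]
\end{theorem}

The indices may have ties and need not be related to the blocks. In a sequential trial, units from different blocks may therefore arrive in any interleaved order, and the variance need not accumulate regularly over time.

\subsection{Independent observations}

Drawing one unit from each block produces independent random vectors. The preceding results therefore contain their counterparts for independent sampling.

\begin{corollary}\label{cor:iid}
(a) Let $X_1,\dots,X_n$ be independent random vectors in $\RR^d$ with $|X_i|\le\delta$. The conclusion of Theorem~\ref{thm:main} holds for $W=\sum_i(X_i-EX_i)$.

(b) Let $F_n$ be the empirical distribution function of $n\ge2$ i.i.d.\ observations with an arbitrary distribution function $F$ on $\RR^s$. There is a coupling with a centered Gaussian process $\mathbb B$, with covariance $F(z\wedge z')-F(z)F(z')$, such that for all $x\ge0$,
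\[
P\Big[\sup_{z}\big|\sqrt n\{F_n(z)-F(z)\}-\mathbb B(z)\big|>\frac{C_s(\log n)^s(\log n+x)}{\sqrt n}\Big]\le3e^{-x}.
\]
\end{corollary}

For uniform samples with $s=1$ or $2$, part (b) is weaker by one factor of $\log n$ than the classical results cited in the Introduction. For $s\ge3$, it replaces the loss of a power of $n$ by a power of $\log n$. The factor $n^{-1/2}$ is optimal, because for continuous $F$ the empirical process has jumps of that size while $\mathbb B$ is continuous.

\section{Discussion}

We have shown that the joint CLT for randomized block experiments comes from a finite-sample decomposition into a normal vector and a remainder. In each direction, the remainder is of the size of one unit's contribution. The argument does not distinguish between large and small blocks.

Three questions remain. First, we have not computed the absolute constant. Second, although Theorem~\ref{thm:main} is sharp, we do not claim that the powers of $\log n$ in Section~4 are. It would be interesting to know whether $n^{-1/2}\log n$ is attainable for $s=1$ under every block structure and order of enrollment. Third, our normal vector has the true covariance of the estimator. For fixed dimension, the conservative covariance estimators of Liu, Ren and Yang (2021) apply under their conditions. Feasible confidence bands in growing dimension require covariance estimates that we have not studied.

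\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\appendix

\section{Results used from the literature}

Throughout, $p\ge2$. No constant below depends on a dimension.

\begin{itemize}
\item[(F1)] (Pinelis, 1994, Theorem~4.1.) Let $\eta_l$ be martingale differences in a Euclidean space with $|\eta_l|\le b$, and let $\mathcal V=\sum_lE(|\eta_l|^2\mid\mathcal F_{l-1})$. Then $\|\sum_l\eta_l\|_p\le C(\sqrt p\,\|\mathcal V^{1/2}\|_p+pb)$.

\item[(F2)] If $\xi$ is a standard normal vector and $f$ is real and Lipschitz, then $\|f(\xi)-Ef(\xi)\|_p\le C\sqrt p\,\|\nabla f(\xi)\|_p$ (Pisier, 1986, Theorem~2.2). For $p=2$ this is the Poincar\'e inequality. We also use a standard consequence of the Gaussian covariance identity: for jointly normal scalars $Y_1,Y_2$,
\[
|\cov\{f_1(Y_1),f_2(Y_2)\}|\le|\cov(Y_1,Y_2)|\,\sup|f_1'|\,\sup|f_2'| .
\]

\item[(F3)] (Carlen and Kr\'ee, 1991.) A continuous martingale $\mathcal M$ started at zero satisfies $\|\mathcal M_t\|_p\le2\sqrt p\,\|\langle\mathcal M\rangle_t^{1/2}\|_p$. With Minkowski's inequality, an It\^o integral against a standard Brownian motion thus satisfies $\|\int\chi_t^\T dB_t\|_p\le2\sqrt p\,(\int\|\chi_t\|_p^2\,dt)^{1/2}$.

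\item[(F4)] (A special case of Haussmann and Pardoux, 1986.) Let $dX_t=-HX_t\,dt+S\,dB_t$, with $H$ and $S$ constant and positive definite. Suppose that $X_0$ is independent of $B$ and is a finite mixture of nondegenerate normal laws, and let $\rho_t$ be the density of $X_t$. For each $t_*>0$, the process $\widehat X_r=X_{t_*-r}$ satisfies
\[
d\widehat X_r=\{H\widehat X_r+S^2\nabla\log\rho_{t_*-r}(\widehat X_r)\}\,dr+S\,d\widehat B_r,
\]
where $\widehat B$ is a standard Brownian motion in the filtration of $\widehat X$.

\item[(F5)] (A special case of Stein, 1956.) Let $\mathcal A_\zeta$, $0\le\operatorname{Re}\zeta\le1$, be a bounded analytic family of linear maps from Euclidean $\mathbb C^d$ to functions on a finite set with a finite measure. If $\mathcal A_\zeta$ is a contraction into $L^\infty$ for $\operatorname{Re}\zeta=0$ and into $L^2$ for $\operatorname{Re}\zeta=1$, then $\mathcal A_{2/r}$ is a contraction into $L^r$ for $r\ge2$.
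\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}

By scaling, take $\delta=1/4$. By rotation, take $\Sigma$ diagonal. Define
\[
\Omega=\Sigma+I=\textnormal{diag}(\lambda_1,\dots,\lambda_d),\qquad \Gamma=\Omega^{1/3},\qquad H=\Omega^{-2/3}.
\]

\subsection{Random transpositions}

For rows $i,k$ in the same block, let
\[
D_{ik}=a_{i\sigma(k)}+a_{k\sigma(i)}-a_{i\sigma(i)}-a_{k\sigma(k)} .
\]
Let $\nu$ be the random measure on $\RR^d$ that puts mass $1/(4\nm)$ at $D_{ik}$, for each $m$ and each ordered pair $i\ne k$ in $[m]$. Let $\bar\nu=E\nu$. Both measures live on a finite subset of the unit ball.

Interchanging $\sigma(i)$ and $\sigma(k)$ preserves the law of $\sigma$ and turns $(W,D_{ik})$ into $(W+D_{ik},-D_{ik})$. Hence, for every function $f$,
\begin{equation}\label{eq:rev}
E\int f(W,x)\,\nu(dx)=E\int f(W+x,-x)\,\nu(dx).
\end{equation}
In particular, $\bar\nu$ is symmetric. Summing the definition of $D_{ik}$ gives $\int x\,\nu(dx)=-W/2$. Together with \eqref{eq:rev}, this yields
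\begin{equation}\label{eq:stein}
E\{Wf(W)\}=E\int x\{f(W+x)-f(W)\}\,\nu(dx),\qquad \int xx^\T\bar\nu(dx)=\Sigma,
\end{equation}
where the second identity is the first one for linear $f$.

\begin{lemma}\label{lem:interp}
For $r\ge2$ and $z\in\RR^d$, we have $\{\int|z^\T x|^r\,\bar\nu(dx)\}^{1/r}\le|\Omega^{1/r}z|$.
\end{lemma}

\begin{proof}
Let $(\mathcal A_\zeta z)(x)=x^\T\Omega^{-\zeta/2}z$. Imaginary powers of $\Omega$ are unitary. For $\operatorname{Re}\zeta=0$, the map is a contraction into $L^\infty(\bar\nu)$ because $|x|\le1$. For $\operatorname{Re}\zeta=1$, it is a contraction into $L^2(\bar\nu)$ by \eqref{eq:stein} and $\Sigma\le\Omega$. Apply (F5).
\end{proof}

\begin{lemma}\label{lem:conc}
Let $\Phi$ take values in a Euclidean space, with $|\Phi|\le b$ on the support of $\bar\nu$ and $\int|\Phi|^2d\bar\nu\le v$. Then $\|\int\Phi\,d(\nu-\bar\nu)\|_p\le C(\sqrt{pv}+pb)$.
\end{lemma}

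\begin{proof}
We first average over disjoint pairs, following Hoeffding's (1963) treatment of $U$-statistics. Blocks of size one can be ignored. In block $m$, list the rows in a uniformly random order $i_1,i_2,\dots$, independently of $\sigma$ and of the other blocks, and put $j_l=\sigma(i_l)$. The row list and the column list are then independent and uniform. Let $r=\lfloor\nm/2\rfloor$ and $\omega_l=(i_{2l-1},i_{2l},j_{2l-1},j_{2l})$ for $l\le r$. For a tuple of two distinct rows and two distinct columns, define
\[
\phi(i,k,j,j')=\frac{\nm-1}{4r}\,\Phi(a_{ij'}+a_{kj}-a_{ij}-a_{kj'}).
\]
The prefactor is at most $1/2$. With sums running over all blocks, we have
\[
E\Big\{\sum\phi(\omega_l)\Bigm|\sigma\Big\}=\int\Phi\,d\nu,\qquad|\phi|\le b,\qquad E\sum|\phi(\omega_l)|^2\le v .
\]
By Jensen's inequality, it suffices to prove the bound for the centered sum of the $\phi(\omega_l)$.

Fix a block, and write $E_l$ for expectation given $\omega_1,\dots,\omega_l$. For $l<r$, let $\mu_l(f)=E_lf(\omega_{l+1})$. This is the average of $f$ over the available tuples, meaning those that share no row or column with $\omega_1,\dots,\omega_l$. For $l\le r-2$, revealing $\omega_{l+1}$ removes a nonrandom fraction
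\[
\epsilon_l\le\frac8{\nm-2l}\le\frac4{r-l}
\]
of the available tuples. Let $\mu'_{l+1}(f)$ be the average over the removed ones. Then $\mu_l=(1-\epsilon_l)\mu_{l+1}+\epsilon_l\mu'_{l+1}$. By symmetry, $E_l\mu_{l+1}(f)=E_l\mu'_{l+1}(f)=\mu_l(f)$. Put $\eta_r(f)=0$ and, for $l\le r-2$,
\[
\eta_{l+1}(f)=(r-l-1)\{\mu_{l+1}(f)-\mu_l(f)\}=(r-l-1)\epsilon_l\{\mu_{l+1}(f)-\mu'_{l+1}(f)\}.
\]
These are martingale differences with $|\eta_{l+1}(f)|\le8\sup|f|$. By Jensen's inequality, $E_l|\eta_{l+1}(f)|^2\le64\mu_l(|f|^2)$. Summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{l=0}^{r-1}\mu_l(f)=r\mu_0(f)+\sum_{l=0}^{r-1}\eta_{l+1}(f).
\end{equation}

Now reveal the blocks one after another. Let $\mathcal V$ be the sum of $\mu_l(|\phi|^2)$ over all blocks and all $l<r$, so that $E\mathcal V\le v$. By \eqref{eq:parts} with $f=|\phi|^2$ and by (F1),
\[
\|\mathcal V\|_p\le v+C\big(\sqrt p\,b\,\|\mathcal V\|_p^{1/2}+pb^2\big).
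\]
Since $\mathcal V$ is bounded, it follows that $\|\mathcal V\|_p\le C(v+pb^2)$. By \eqref{eq:parts} with $f=\phi$, the centered sum of the $\phi(\omega_l)$ is the sum of the martingale differences $\phi(\omega_{l+1})-\mu_l(\phi)+\eta_{l+1}(\phi)$. They are bounded by $10b$, and their conditional second moments add up to at most $C\mathcal V$. A second use of (F1) completes the proof.
\end{proof}

\subsection{A Stein kernel with bounded weights}

For $0\le v\le1$ and $y\in\RR$, let
\[
\kappa_v(y)=2\int_0^1\frac{e^{\theta y-\theta^2v/2}}{1+e^{y-v/2}}\,d\theta .
\]
With $y'=y-v/2$, the integrand equals $e^{\theta(1-\theta)v/2}e^{\theta y'}/(1+e^{y'})$, which is at most $e^{1/8}$. The first two derivatives in $y$ of its logarithm are bounded by one. Therefore
\begin{equation}\label{eq:kappa}
|\kappa_v|+|\kappa_v'|+|\kappa_v''|\le C .
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $t>0$, and let $\Lambda$ and $J$ be positive definite diagonal matrices with
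\[
\Lambda\le I,\qquad \Gamma\Lambda\le t^{-1}I,\qquad \Gamma J^2\le I .
\]
Let $N\sim\N(0,\Lambda^{-1})$ be independent of $\sigma$, and put $U=W+N$. For $w\in\RR^d$, define
\[
T(w)=\int(w^\T x)\,x\,k(N,x)\,\nu(dx)-\Sigma w,\qquad k(z,x)=\kappa_{x^\T\Lambda x}(x^\T\Lambda z).
\]
Then, for every smooth $f$ with compact support,
\begin{equation}\label{eq:kernel}
E\{w^\T Uf(U)\}=E\big[\{\cov(U)w+T(w)\}^\T\nabla f(U)\big].
\end{equation}
Moreover,
\begin{equation}\label{eq:kbound}
\|JT(w)\|_p\le C\|J\|_\op\big(\sqrt p\,|\Omega^{1/2}w|+p|w|\big)+Cp\,t^{-1}|\Omega^{1/2}w| .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the identity.} Let $\varphi$ be the density of $N$. Since $\varphi(z-\theta x)/\varphi(z)=\exp(\theta x^\T\Lambda z-\theta^2x^\T\Lambda x/2)$, the definition of $k$ says that
\begin{equation}\label{eq:split}
\int_0^1\varphi(z-\theta x)\,d\theta=\tfrac12k(z,x)\{\varphi(z)+\varphi(z-x)\}.
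\end{equation}
It follows that $k(z-x,-x)=k(z,x)$. Apply \eqref{eq:stein} conditionally on $N$, write the difference of $f$ as an integral of its gradient, and substitute $y=W+N+\theta x$. This gives
\[
E\{w^\T Wf(U)\}=\int_{\RR^d}E\int(w^\T x)\,x^\T\nabla f(y)\int_0^1\varphi(y-W-\theta x)\,d\theta\;\nu(dx)\,dy .
\]
Insert \eqref{eq:split} with $z=y-W$. The map $(W,x)\mapsto(W+x,-x)$ leaves $(w^\T x)x$ and $k(y-W,x)$ unchanged, and it exchanges $\varphi(y-W)$ with $\varphi(y-W-x)$. By \eqref{eq:rev}, the two resulting terms are equal. Hence
\[
E\{w^\T Wf(U)\}=E\int(w^\T x)\,x^\T\nabla f(U)\,k(N,x)\,\nu(dx).
\]
Gaussian integration by parts gives $E\{w^\T Nf(U)\}=E\{w^\T\Lambda^{-1}\nabla f(U)\}$. Adding the two identities and using $\cov(U)=\Sigma+\Lambda^{-1}$ proves \eqref{eq:kernel}.

\emph{Step 2: the fluctuation of $\nu$.} Write $N=\Lambda^{-1/2}\xi$ with $\xi$ standard normal. By \eqref{eq:stein} and the symmetry of $\bar\nu$,
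\begin{equation}\label{eq:two}
JT(w)=\int(w^\T x)\,Jx\,k(N,x)\,(\nu-\bar\nu)(dx)+\Psi(\xi),
\end{equation}
where
\[
\Psi(\xi)=\int(w^\T x)\,Jx\;g_x(x^\T\Lambda^{1/2}\xi)\,\bar\nu(dx),\qquad
g_x(y)=\frac{\kappa_{x^\T\Lambda x}(y)+\kappa_{x^\T\Lambda x}(-y)}2-1 .
\]
The integrand of the first term in \eqref{eq:two} has length at most $C\|J\|_\op|w^\T x|$. Lemma~\ref{lem:conc}, applied conditionally on $N$, bounds the $L^p$ norm of this term by the first term of \eqref{eq:kbound}. It remains to show that $\|\Psi(\xi)\|_p\le Cp\beta$, where $\beta=t^{-1}|\Omega^{1/2}w|$.

\emph{Step 3: the mean and the Jacobian of $\Psi$.} Integrating \eqref{eq:split} over $z$ and using $k(z,x)=k(z-x,-x)$ gives $Ek(N,x)+Ek(N,-x)=2$. Thus $E\Psi(\xi)=0$.

The function $g_x'$ is odd, so $g_x'(x^\T\Lambda^{1/2}\xi)$ has mean zero. By \eqref{eq:kappa} and (F2),
\[
\big|E\{g_x'(x^\T\Lambda^{1/2}\xi)\,g_y'(y^\T\Lambda^{1/2}\xi)\}\big|\le C|x^\T\Lambda y|
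\]
for $x,y$ in the unit ball. Expanding the squared norm of the Jacobian $D\Psi$, we obtain
\begin{align*}
E\|D\Psi(\xi)\|_\HS^2
&\le C\iint|w^\T x|\,|w^\T y|\,|x^\T J^2y|\,(x^\T\Lambda y)^2\,\bar\nu(dy)\,\bar\nu(dx)\\
&\le C\int(w^\T x)^2\int|x^\T J^2y|\,(x^\T\Lambda y)^2\,\bar\nu(dy)\,\bar\nu(dx).
\end{align*}
The second line uses $2|w^\T x||w^\T y|\le(w^\T x)^2+(w^\T y)^2$ and symmetry in $x,y$. By H\"older's inequality and Lemma~\ref{lem:interp} with $r=3$, the inner integral is at most $|\Gamma J^2x|\,|\Gamma\Lambda x|^2\le t^{-2}$. Hence $E\|D\Psi(\xi)\|_\HS^2\le C\beta^2$. The Poincar\'e inequality, applied to each coordinate, now gives $\|\Psi(\xi)\|_2\le C\beta$.

\emph{Step 4: higher moments of $\Psi$.} For unit vectors $z_0,z_1,z_2$, \eqref{eq:kappa} gives, at every point,
\begin{align*}
|z_0^\T D^2\Psi[z_1,z_2]|
&\le C\int|w^\T x|\,|z_0^\T Jx|\,|z_1^\T\Lambda^{1/2}x|\,|z_2^\T\Lambda^{1/2}x|\,\bar\nu(dx)\\
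&\le C|\Omega^{1/2}w|\,|\Gamma^{1/2}Jz_0|\,|(\Gamma\Lambda)^{1/2}z_1|\,|(\Gamma\Lambda)^{1/2}z_2|\le C\beta .
\end{align*}
Here we used H\"older's inequality with exponents $2,6,6,6$, Lemma~\ref{lem:interp}, and $\Omega^{1/6}=\Gamma^{1/2}$. Thus $h=\|D\Psi\|_\op$ is Lipschitz with constant $C\beta$, and $Eh(\xi)\le C\beta$ by Step~3. By (F2), $\|h(\xi)\|_p\le C\sqrt p\,\beta$. The real function $|\Psi|$ is Lipschitz, and its gradient has length at most $h$ almost everywhere. A second use of (F2) gives
\[
\|\Psi(\xi)\|_p\le\|\Psi(\xi)\|_2+C\sqrt p\,\|h(\xi)\|_p\le Cp\beta .\qedhere
\]
\end{proof}

\subsection{Construction of the coupling}

Let $\sigma$, a standard normal vector $\xi_0$ and a standard Brownian motion $B$ in $\RR^d$ be independent. Define
\[
X_0=W+\xi_0,\qquad dX_t=-HX_t\,dt+(2\Gamma)^{1/2}dB_t,\qquad A_t=e^{-tH}.
\]
Solving this linear equation gives $X_t=A_t(W+N_t)$, where $N_t\sim\N(0,\Lambda_t^{-1})$ is independent of $\sigma$ and
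\begin{equation}\label{eq:Lambda}
\Lambda_t^{-1}=I+\Omega(e^{2tH}-I)\ge I+2t\Gamma,\qquad \cov(W+N_t)=\Omega A_t^{-2}.
\end{equation}
The density $\rho_t$ of $X_t$ is a finite mixture of nondegenerate normal densities. It is positive and smooth in $(t,x)$ for $t\ge0$. Put
\[
\bar B_t=B_t+\int_0^t(2\Gamma)^{1/2}\nabla\log\rho_r(X_r)\,dr .
\]
Comparing the forward equation with the reversed one in (F4) shows that, for each $t_*$, the Brownian motion there is $\widehat B_r=\bar B_{t_*-r}-\bar B_{t_*}$. Consequently $\bar B$ has the law of a standard Brownian motion on $[0,\infty)$. Since $\int_0^\infty2\Gamma A_t^2\,dt=\Omega$,
\[
\widetilde G=-\int_0^\infty(2\Gamma)^{1/2}A_t\,d\bar B_t\sim\N(0,\Omega).
\]
On an extension of the probability space, write $\widetilde G=G+\xi_1$ with $G\sim\N(0,\Sigma)$ and $\xi_1\sim\N(0,I)$. This is the coupling. It does not involve $u$ or $p$.

We have $W-G=(X_0-\widetilde G)-\xi_0+\xi_1$, and $\|u^\T\xi_0\|_p=\|u^\T\xi_1\|_p\le\sqrt p$. It therefore suffices to prove, for a fixed unit vector $u$ and a fixed $p\ge2$, that
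\begin{equation}\label{eq:goal}
\|u^\T(X_0-\widetilde G)\|_p\le Cp .
\end{equation}

\subsection{The error of the coupling}

\emph{Step 1: a decomposition.} Let $b_t(x)=Hx+\Gamma\nabla\log\rho_t(x)$. The definitions give
\[
d(A_tX_t)=-2A_tb_t(X_t)\,dt+(2\Gamma)^{1/2}A_t\,d\bar B_t .
\]
Write $\gamma_j=\lambda_j^{1/3}$ and $h_j=\lambda_j^{-2/3}$, and set $t_j=p/\gamma_j$, so that $h_jt_j=p/\lambda_j$. Integrate the $j$th coordinate of the last display from $t_j$ to infinity. The improper integrals converge in $L^p$, since $A_tX_t\to0$ in $L^p$ and the Wiener integral converges. Substituting the explicit solution for $X_{t_j,j}$, we get
\begin{align*}
X_{0,j}-\widetilde G_j={}&(1-e^{-2p/\lambda_j})X_{0,j}-\int_0^{t_j}\sqrt{2\gamma_j}\,e^{-h_j(2t_j-t)}\,dB_{t,j}\\
&+\int_0^{t_j}\sqrt{2\gamma_j}\,e^{-h_jt}\,d\bar B_{t,j}+2\int_{t_j}^\infty\{A_tb_t(X_t)\}_j\,dt .
\end{align*}
Multiply by $u_j$ and sum over $j$. This produces four terms.

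The second and third are centered normal variables, each with variance at most $\sum_j2\gamma_jt_ju_j^2=2p$. Their $L^p$ norms are at most $Cp$.

The first is $z^\T W+z^\T\xi_0$, where $z_j=(1-e^{-2p/\lambda_j})u_j$. We have $|z|\le1$, and $z^\T\Omega z\le2p$ because $(1-e^{-y})^2\le y$ for $y\ge0$. Lemma~\ref{lem:conc} with $\Phi(x)=-2z^\T x$ gives $\|z^\T W\|_p\le Cp$. So the first term also has $L^p$ norm at most $Cp$.

The fourth is $2\int_0^\infty V_t(X_t)\,dt$, where
\[
V_t(x)=u(t)^\T A_tb_t(x),\qquad u(t)=\big(u_jI(t\ge t_j)\big)_{j\le d}.
\]

\emph{Step 2: $V_t$ is a divergence.} Put $w_t=HA_t^2u(t)$ and $J_t=\Gamma^{-1/2}A_t$. By \eqref{eq:Lambda}, Lemma~\ref{lem:kernel} applies with $\Lambda_t$, $J_t$ and $N_t$. Let $T_t$ be the vector $T(w_t)$ defined there. For smooth $f$ with compact support, integration by parts gives
\[
E\{V_t(X_t)f(X_t)\}=E\{w_t^\T(W+N_t)f(X_t)\}-E\{u(t)^\T\Gamma A_t\nabla f(X_t)\}.
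\]
Apply \eqref{eq:kernel} to the function $f(A_t\,\cdot)$. Since $A_t\cov(W+N_t)w_t=\Gamma A_tu(t)$, the covariance term cancels the last expectation, and
\[
E\{V_t(X_t)f(X_t)\}=E\{\psi_t(X_t)^\T\nabla f(X_t)\},\qquad\psi_t(x)=E(A_tT_t\mid X_t=x).
\]
Given $X_t=x$, the permutation determines $N_t=A_t^{-1}x-W$. So $\psi_t(x)$ is a finite sum over permutations of smooth functions, weighted by smooth conditional probabilities. Hence $\psi$ is smooth in $(t,x)$ on each time interval on which $u(t)$ is constant, up to the endpoints. By \eqref{eq:kappa}, it is bounded on bounded time intervals. As $f$ is arbitrary,
\begin{equation}\label{eq:div}
V_t=-\operatorname{div}\psi_t-\psi_t^\T\nabla\log\rho_t .
\end{equation}

\emph{Step 3: forward and backward martingales.} Fix $t_*>0$ and let $\chi_t=(2\Gamma)^{-1/2}\psi_t(X_t)$. Consider a subinterval of $[0,t_*]$ on which $u(t)$ is constant. On it, $\chi$ is a continuous semimartingale, and It\^o's formula gives $\sum_jd\langle\chi_j,B_j\rangle_t=\operatorname{div}\psi_t(X_t)\,dt$. Along partitions $(r_l)$ of this interval with mesh tending to zero, it follows that, in probability,
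\[
\sum_l\chi_{r_{l+1}}^\T(\bar B_{r_{l+1}}-\bar B_{r_l})\longrightarrow\int\chi_t^\T dB_t+\int\big(\operatorname{div}\psi_t+\psi_t^\T\nabla\log\rho_t\big)(X_t)\,dt .
\]
The process $\chi_{t_*-r}$ is adapted to the filtration of $\widehat X$. Read in reversed time, the same sums are the negatives of left-endpoint It\^o sums against $\widehat B$. Equating the two limits, using \eqref{eq:div} and adding the finitely many subintervals, we obtain
\[
\int_0^{t_*}V_t(X_t)\,dt=\int_0^{t_*}\chi_t^\T dB_t+\int_0^{t_*}\chi_{t_*-r}^\T\,d\widehat B_r .
\]
Conditional Jensen's inequality gives $\|\chi_t\|_p\le\|J_tT_t\|_p$. Apply (F3) to each integral in its own filtration, and let $t_*\to\infty$. Then
\begin{equation}\label{eq:LZ}
\Big\|\int_0^\infty V_t(X_t)\,dt\Big\|_p\le C\sqrt p\,\Big(\int_0^\infty\|J_tT_t\|_p^2\,dt\Big)^{1/2}.
\end{equation}

\emph{Step 4: integration over time.} Since $\gamma_j^{-1}=h_j^{1/2}$, we have $\|J_t\|_\op^2=\max_jh_j^{1/2}e^{-2th_j}\le t^{-1/2}$. The $j$th coordinate of $w_t$ is $h_je^{-2th_j}u_jI(t\ge t_j)$. By \eqref{eq:kbound} and the substitution $y=th_j$,
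\begin{align*}
\int_0^\infty\|J_tT_t\|_p^2\,dt
&\le C\sum_ju_j^2\int_{t_j}^\infty h_j^2e^{-4th_j}\Big(\frac{p\lambda_j+p^2}{t^{1/2}}+\frac{p^2\lambda_j}{t^2}\Big)dt\\
&=C\sum_ju_j^2\int_{p/\lambda_j}^\infty e^{-4y}\Big(\frac{p+p^2/\lambda_j}{y^{1/2}}+\frac{p^2}{\lambda_jy^2}\Big)dy .
\end{align*}
On the range of integration, $p^2/\lambda_j\le py$. So the first fraction contributes at most $p\int_0^\infty e^{-4y}(1+y)y^{-1/2}dy\le Cp$. The second contributes at most $(p^2/\lambda_j)(\lambda_j/p)=p$. Because $\sum_ju_j^2=1$, the whole expression is at most $Cp$.

The right side of \eqref{eq:LZ} is therefore at most $Cp$. This proves \eqref{eq:goal}, and hence \eqref{eq:main}. Expanding the exponential and using $k!\ge(k/e)^k$ gives \eqref{eq:exp}. The converse follows from $y^p\le p^pe^y$ for $y\ge0$.\hfill$\square$

\section{Proofs of the remaining results}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
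The case $\delta_n=0$ is trivial. Otherwise, apply Theorem~\ref{thm:main} to the array in Section~\ref{sec:perm}. Part (a) follows from \eqref{eq:exp}, Markov's inequality and a union bound. For (b), let $u$ be a unit eigenvector of $\Sigma_n$ with eigenvalue $\mu_j$. Then $E(u^\T\Delta_n)^2$ is at most $C\delta_n^2$ by \eqref{eq:main}, and at most $4\mu_j$ by the triangle inequality. Sum over an orthonormal eigenbasis.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Set $R_i(2)=0$ for all units. For each $j\le L$, take $r$ pairs in which the two values of $R_i(1)$ are plus and minus the $j$th coordinate vector. Then $\delta_n=2/\sqrt n$. For $j\le L$, the $j$th coordinate of $\sqrt n(\hR-\bR)$ is $\delta_nS_j$, where $S_j$ is a sum of $r$ independent random signs. The corresponding coordinate of $G_n$ is $\delta_n\zeta_j$ with $\zeta_j\sim\N(0,r)$. Since $S_j$ is an integer,
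\[
1-e^{-2\pi^2r}=E[1-\cos\{2\pi(\zeta_j-S_j)\}]\le2\pi^2E(\zeta_j-S_j)^2 .
\]
Summing over $j$ proves the first claim. Since $|S_1|\le r$, we also have $\|\zeta_1-S_1\|_r\ge rP(\zeta_1\ge2r)^{1/r}$. The normal tail bound $P(\zeta_1\ge2r)\ge e^{-Cr}$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mom}]
Assume $\delta>0$. Put $a_{ij}''=a_{ij}I(|a_{ij}|>\delta)$ and $a'_{ij}=a_{ij}-a_{ij}''$, and split $W=W'+W''$ accordingly. Couple $\sigma$ with $G'$ by applying Theorem~\ref{thm:main} to $a'$. Extend $G'$ to a centered normal pair $(G',G'')$ with the covariance of $(W',W'')$, and let $G=G'+G''$. By \eqref{eq:main} with exponent $p+\log k$, the $L^p$ norm of $\max_j|u_j^\T(W'-G')|$ is at most $C(p+\log k)\delta$. Also $\|G''\|_p\le\sqrt p\,\|G''\|_2=\sqrt p\,\|W''\|_2$. It remains to show that $\|W''\|_r\le Cr\delta$ for $2\le r\le p$.

Let $\Theta$ count the rows with $a''_{i\sigma(i)}\ne0$. By the definition of $\delta$, $E\Theta\le1$ and $E\sum_i|a''_{i\sigma(i)}|^r\le\delta^r$. The probability that $\sigma$ takes prescribed values at $l$ rows of block $m$ is at most $(\nm-l)!/\nm!\le(e/\nm)^l$. By independence of the blocks, $E\binom{\Theta}{l}\le(eE\Theta)^l/l!$, and so $E2^\Theta\le e^e$. The law of $\sigma$ given $\sigma(i)=j$ is obtained from that of $\sigma$ by at most one transposition, which increases $\Theta$ by at most two. By H\"older's inequality,
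\[
E\Big(\sum_i|a''_{i\sigma(i)}|\Big)^r\le E\Big(\Theta^{r-1}\sum_i|a''_{i\sigma(i)}|^r\Big)\le\delta^rE(\Theta+2)^{r-1}\le(Cr\delta)^r .
\]
Centering at most doubles the $L^r$ norm.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fact}]
Here $\delta_n\le bQ/\sqrt n$, and each of the $Q-1$ vectors $2^{-(K-1)}\boldsymbol g_f$ has length $2/\sqrt Q$. Apply Theorem~\ref{thm:exp}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
We use the dyadic factorization of orthants that is familiar from discrepancy theory; see Matou\v sek, Nikolov and Talwar (2020). For each $q$, rank the units by each coordinate of $x_i(q)$, breaking ties arbitrarily. Every unit receives a rank vector in $\{1,\dots,2^{\ell-1}\}^s$. A dyadic box is a product of $s$ dyadic intervals of $\{1,\dots,2^{\ell-1}\}$. Each rank vector lies in exactly $\ell^s$ dyadic boxes.

Index the coordinates of $\RR^d$ by pairs $(q,\mathcal B)$, where $\mathcal B$ is a dyadic box. For $i,j\in[m]$ and $q=q(j)$, let $a_{ij}$ have entry $Y_i(q)/(\sqrt n\,\emq)$ at $(q,\mathcal B)$ whenever $\mathcal B$ contains the rank vector of unit $i$ under $q$. Let all other entries be zero. Then $|a_{ij}|\le b\,\ell^{s/2}/\sqrt n$.

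The condition $x_i(q)\le z$ says that the rank vector lies in a product of $s$ initial segments of $\{1,\dots,n\}$. Such a product is a disjoint union of at most $\ell^s$ dyadic boxes. Hence $\mathbb S_q(z)=u_{q,z}^\T W$ for a zero--one vector with $|u_{q,z}|\le\ell^{s/2}$, and at most $Q(n+1)^s$ distinct vectors occur. Take $G$ from Theorem~\ref{thm:main} and set $\mathbb G_q(z)=u_{q,z}^\T G$. The claim follows from \eqref{eq:exp} and a union bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
(a) Suppose first that each $X_m$ is uniform on a finite list, with repetitions allowed. Use a block whose first column contains this list and whose other columns are zero. Its contribution to $\sum_ia_{i\sigma(i)}$ has the law of $X_m$, so Theorem~\ref{thm:main} applies. Any law on the ball of radius $\delta$ is a weak limit of such laws on the same ball, and the means and covariances converge as well. The corresponding joint laws of $(W,G)$ are tight. Any subsequential limit has the required marginals, and it satisfies \eqref{eq:main} and \eqref{eq:exp} for every $u$ by the portmanteau theorem. The summands can then be drawn from their conditional law given $W$.

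(b) By Sklar's theorem and the coordinatewise quantile transform, we may assume that the marginals of $F$ are uniform on $[0,1]$. Take the grid of mesh $2^{-(\ell-1)}\le1/n$, where $\ell=1+\lceil\log_2n\rceil$. It has at most $(2n+1)^s$ points. Map each observation to its vector of indicators of the dyadic boxes whose sides have length at least $2^{-(\ell-1)}$. This vector has length $\ell^{s/2}$, and each grid orthant is a disjoint union of at most $\ell^s$ of these boxes. By (a) and a union bound, there is a coupling whose maximal error on the grid is at most $C\ell^s\{s\log(2n+1)+x\}/\sqrt n$, with probability at least $1-2e^{-x}$ for every $x\ge0$.

The process $\mathbb B$ satisfies $E\{\mathbb B(z)-\mathbb B(z')\}^2\le s\max_j|z_j-z_j'|$, so it has a continuous version. Extend the normal grid values to this version. Let $\omega$ be its largest oscillation on a closed grid cell. By Dudley's entropy bound and Gaussian concentration, $\omega\le C_s\{(\log n+x)/n\}^{1/2}$ with probability at least $1-e^{-x}$. Finally, $F_n$ and $F$ are monotone, and $F$ varies by at most $s/n$ on a cell. Comparing a point with the two extreme corners of its cell shows that the error anywhere exceeds the maximal error on the grid by at most $s/\sqrt n+\omega$.
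\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Barbour, A. D. and Janson, S. (2009). A functional combinatorial central limit theorem. \emph{Electron. J. Probab.} 14.

Barker, A. A. (1965). Monte Carlo calculations of the radial distribution functions for a proton--electron plasma. \emph{Aust. J. Phys.} 18.

Bhattacharjee, C. and Goldstein, L. (2016). On strong embeddings by Stein's method. \emph{Electron. J. Probab.} 21.

Bickel, P. J. and Freedman, D. A. (1984). Asymptotic normality and the bootstrap in stratified sampling. \emph{Ann. Statist.} 12.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete} 66.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178.

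Carlen, E. and Kr\'ee, P. (1991). $L^p$ estimates on iterated stochastic integrals. \emph{Ann. Probab.} 19.

Cattaneo, M. D. and Yu, R. R. (2025). Strong approximations for empirical processes indexed by Lipschitz functions. \emph{Ann. Statist.} 53.

Chatterjee, S. (2012). A new approach to strong embeddings. \emph{Probab. Theory Related Fields} 152.

Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48.

Fang, X. and Koike, Y. (2023). From $p$-Wasserstein bounds to moderate deviations. \emph{Electron. J. Probab.} 28.

Fang, X., Su, Z.-Y., Wang, J. and Wang, X. (2026). Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354.

Fisher, R. A. (1935). \emph{The Design of Experiments}. Oliver and Boyd.

F\"ollmer, H. (1985). An entropy approach to the time reversal of diffusion processes. \emph{Lecture Notes in Control and Inform. Sci.} 69.

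Goldstein, L. (2007). $L^1$ bounds in normal approximation. \emph{Ann. Probab.} 35.

H\'ajek, J. (1961). Some extensions of the Wald--Wolfowitz--Noether theorem. \emph{Ann. Math. Statist.} 32.

Haussmann, U. G. and Pardoux, E. (1986). Time reversal of diffusions. \emph{Ann. Probab.} 14.

Hoeffding, W. (1951). A combinatorial central limit theorem. \emph{Ann. Math. Statist.} 22.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.

Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32.

Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25.

Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. \emph{J. Amer. Statist. Assoc.} 112.

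Liu, H., Ren, J. and Yang, Y. (2021). Randomization-based joint central limit theorem and efficient covariate adjustment in randomized block $2^K$ factorial experiments. arXiv:2103.04050.

Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158.

Massart, P. (1989). Strong approximation for multivariate empirical and related processes, via KMT constructions. \emph{Ann. Probab.} 17.

Matou\v sek, J., Nikolov, A. and Talwar, K. (2020). Factorization norms and hereditary discrepancy. \emph{Int. Math. Res. Not.} 2020.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206.

Rio, E. (1994). Local invariance principles and their application to density estimation. \emph{Probab. Theory Related Fields} 98.

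Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45.

Shi, L. and Ding, P. (2022). Berry--Esseen bounds for design-based causal inference with possibly diverging treatment levels and varying group sizes. arXiv:2209.12345.

Stein, E. M. (1956). Interpolation of linear operators. \emph{Trans. Amer. Math. Soc.} 83.

Tian, P., Yang, F. and Ding, P. (2025). Stratified permutational Berry--Esseen bounds and their applications to statistics. arXiv:2503.13986.

Tusn\'ady, G. (1977). A remark on the approximation of the sample DF in the multidimensional case. \emph{Period. Math. Hungar.} 8.

Tuvaandorj, P. (2024). A combinatorial central limit theorem for stratified randomization. arXiv:2402.14764.

Yates, F. (1937). \emph{The Design and Analysis of Factorial Experiments}. Imperial Bureau of Soil Science.

Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. \emph{Probab. Theory Related Fields} 74.

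Zhai, A. (2018). A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170.

\endgroup

\end{document}
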